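# A Short Convergence Proof for the Linear Inexact Uzawa Algorithm for Nonsymmetric Saddle Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we give an elementary proof of the convergence theorem of Bramble, Pasciak and Vassilev for the linear one-step inexact Uzawa algorithm. As in their work, the upper left block of the system has a positive definite symmetric part, the two preconditioners are symmetric, positive definite and suitably scaled, and the iteration parameters obey explicit bounds. Their analysis of an indefinite generalized eigenvalue problem is replaced by the expansion of a few squares and the Schwarz inequality. We obtain their convergence factor, in their norm, for a larger set of iteration parameters.

**Key words.** inexact Uzawa algorithm, Arrow–Hurwicz algorithm, nonsymmetric saddle point systems, preconditioners, energy estimates.

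**AMS subject classifications.** 65F10, 65N22.

## 1 Introduction

This paper provides a short proof of the main result of Bramble, Pasciak and Vassilev [5, Theorem 3.1]. That result bounds the rate of convergence of a preconditioned iteration of the type introduced in [2], applied to nonsymmetric systems such as the discrete Oseen equations.

Let $H_1$ and $H_2$ be real Hilbert spaces of finite dimension, and write $(\cdot,\cdot)$ for either inner product. Given $F\in H_1$ and $G\in H_2$, we seek $X\in H_1$ and $Y\in H_2$ with

$$
\begin{pmatrix}\mathbf A&\mathbf B^T\\ \mathbf B&0\end{pmatrix}
\begin{pmatrix}X\\Y\end{pmatrix}=
\begin{pmatrix}F\\G\end{pmatrix}. \tag{1.1}
$$

The operators $\mathbf A:H_1\to H_1$ and $\mathbf B:H_1\to H_2$ are linear, the superscript $T$ indicates the adjoint, and $\mathbf A_s=\frac12(\mathbf A+\mathbf A^T)$ is positive definite.

Inexact Uzawa methods with symmetric $\mathbf A$ are studied in [4] and [8]. In the nonsymmetric case, the proof in [5] transforms the error equations into a symmetric indefinite generalized eigenvalue problem. The negative eigenvalues are bounded by a block elimination. The positive ones are bounded through a factorization and a second eigenvalue problem, and the two bounds are then compared. Shen and Xiang [6] follow the same plan for a variant with a variable parameter.

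Energy arguments for Arrow–Hurwicz iterations are classical (cf. [7], and [3] for recent results on a nonlinear problem). The work closest to ours is that of Alghunaim and Sayed [1, Theorem 1], who treat the primal-dual gradient method for a smooth, strongly convex function under linear constraints. They square the two error equations and add them so that the mixed terms cancel, leaving a negative term which controls the error in the multiplier. We borrow this device. Their theorem concerns gradient operators, and so does not cover a nonsymmetric $\mathbf A$.

We add two observations. First, if the terms quadratic in the step sizes are estimated by $\mathbf A_s$, the cancellation takes place in exactly the norm of [5], and the symmetry of $\mathbf A$ is not needed. Second, it leaves a remainder from which one more Schwarz inequality produces exactly the convergence factor of [5]. No eigenvalue problem or block factorization appears, and no result from the cited papers is assumed.

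In Section 2 we give the assumptions, the algorithm and the theorem. The proof is in Section 3.

## 2 The linear one-step inexact method

In this section we state the convergence result. For a symmetric positive definite operator $\mathbf C$, we write $\|V\|_{\mathbf C}=(\mathbf CV,V)^{1/2}$. The assumptions on the operators are those of [5]. First, $\alpha\ge1$ is a number such that

$$
(\mathbf AV,U)\le\alpha\|V\|_{\mathbf A_s}\|U\|_{\mathbf A_s}
\quad\text{for all } U,V\in H_1. \tag{2.1}
$$

Next, the preconditioners $\mathbf A_0$ and $\mathbf Q_B$ are symmetric and positive definite and, for some $\beta\ge1$ and $\gamma\in[0,1)$, satisfy

$$
\|V\|_{\mathbf A_0}^2\le\|V\|_{\mathbf A_s}^2\le\beta\|V\|_{\mathbf A_0}^2
\quad\text{for all } V\in H_1, \tag{2.2}
$$

$$
(1-\gamma)\|R\|_{\mathbf Q_B}^2\le\|\mathbf B^TR\|_{\mathbf A_s^{-1}}^2\le\|R\|_{\mathbf Q_B}^2
\quad\text{for all } R\in H_2. \tag{2.3}
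$$

Problem (1.1) then has a unique solution. Indeed, if $F=0$ and $G=0$, then $\|X\|_{\mathbf A_s}^2=-(Y,\mathbf BX)=0$. Hence $X=0$ and $\mathbf B^TY=0$, and (2.3) gives $Y=0$.

**Algorithm 2.1 (Linear one-step inexact Uzawa [5])** *Fix $\delta,\tau>0$. Starting from any $X_0\in H_1$ and $Y_0\in H_2$, compute for $i=0,1,\ldots$*

$$
\begin{aligned}
X_{i+1}&=X_i+\delta\mathbf A_0^{-1}\bigl(F-\mathbf AX_i-\mathbf B^TY_i\bigr),\\
Y_{i+1}&=Y_i+\tau\mathbf Q_B^{-1}(\mathbf BX_{i+1}-G).
\end{aligned}
$$

The errors are denoted by $E_i^X=X-X_i$ and $E_i^Y=Y-Y_i$. We assume throughout that $\delta<(\alpha^2\beta)^{-1}$. In particular $\delta\beta<1$, so by (2.2) a norm on $H_1$ is defined by

$$
\|V\|_*^2=\|V\|_{\mathbf A_0}^2-\delta\|V\|_{\mathbf A_s}^2 .
$$

**Theorem 2.1** *Let $\mathbf A_s$, $\mathbf A_0$ and $\mathbf Q_B$ be symmetric and positive definite, and assume (2.1)–(2.3). If $0<\delta\le(2\alpha^2\beta)^{-1}$ and $0<\tau\le1/2$, then Algorithm 2.1 converges. More precisely, for every $i\ge1$,*

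$$
\delta^{-1}\|E_i^X\|_*^2+\tau^{-1}\|E_i^Y\|_{\mathbf Q_B}^2
\le\bar\rho^{\,2i}\left\{\delta^{-1}\|E_0^X\|_*^2+\tau^{-1}\|E_0^Y\|_{\mathbf Q_B}^2\right\}, \tag{2.4}
$$

*where*

$$
\bar\rho=\frac{\delta/2-\delta\tau(1-\gamma)+\sqrt{[\delta/2-\delta\tau(1-\gamma)]^2+4(1-\delta/2)}}{2}\in(0,1).
$$

**Remark 2.1** Theorem 2.1 contains Theorem 3.1 of [5], which has the same norm and the same $\bar\rho$ but requires $\delta\le(3\alpha^2\beta^2)^{-1}$ and $\tau\le(4\beta)^{-1}$. The estimate is stated there with $\bar\rho^{\,i}$, although the argument yields the smaller factor $\bar\rho^{\,2i}$. We prove the stronger form.

## 3 Analysis of the method

In this section we prove Theorem 2.1. By (1.1), the errors satisfy

$$
E_{i+1}^X=W-Z,\qquad E_{i+1}^Y=E_i^Y+\tau R, \tag{3.1}
$$

where, for the fixed index $i$,

$$
W=(\mathbf I-\delta\mathbf A_0^{-1}\mathbf A)E_i^X,\qquad
Z=\delta\mathbf A_0^{-1}\mathbf B^TE_i^Y,\qquad
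R=\mathbf Q_B^{-1}\mathbf BE_{i+1}^X .
$$

We shall estimate

$$
\mathcal E_i=\|E_i^X\|_*^2+\frac\delta\tau\|E_i^Y\|_{\mathbf Q_B}^2,
$$

which is $\delta$ times the left-hand side of (2.4).

The first lemma bounds $W$ and is the only place where the nonsymmetry of $\mathbf A$ matters. It sharpens Lemma 3.2 of [5], starting from the same expansion.

**Lemma 3.1** *For all $V\in H_1$,*

$$
\|(\mathbf I-\delta\mathbf A_0^{-1}\mathbf A)V\|_{\mathbf A_0}^2\le\bigl(1-\delta(1-\delta\alpha^2\beta)\bigr)\|V\|_*^2 .
$$

**Proof:** Let $U=\mathbf A_0^{-1}\mathbf AV$. By (2.1) and (2.2),

$$
\|U\|_{\mathbf A_0}^2=(\mathbf AV,U)\le\alpha\beta^{1/2}\|V\|_{\mathbf A_s}\|U\|_{\mathbf A_0},
$$

so $\|U\|_{\mathbf A_0}^2\le\alpha^2\beta\|V\|_{\mathbf A_s}^2$. Consequently,

$$
\|V-\delta U\|_{\mathbf A_0}^2
=\|V\|_{\mathbf A_0}^2-2\delta\|V\|_{\mathbf A_s}^2+\delta^2\|U\|_{\mathbf A_0}^2
\le\|V\|_*^2-\delta(1-\delta\alpha^2\beta)\|V\|_{\mathbf A_s}^2 .
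$$

The lemma follows because $\delta\alpha^2\beta<1$ and $\|V\|_{\mathbf A_s}\ge\|V\|_{\mathbf A_0}\ge\|V\|_*$. $\square$

The second lemma carries out the cancellation of [1] in the present norm.

**Lemma 3.2** *The errors satisfy*

$$
\mathcal E_{i+1}\le\|W\|_{\mathbf A_0}^2-\|Z\|_{\mathbf A_0}^2+\frac\delta\tau\|E_i^Y\|_{\mathbf Q_B}^2-\delta(1-\tau)\|E_{i+1}^X\|_{\mathbf A_s}^2 . \tag{3.2}
$$

**Proof:** Squaring $W=E_{i+1}^X+Z$ and the second equation of (3.1) gives

$$
\begin{aligned}
\|E_{i+1}^X\|_{\mathbf A_0}^2&=\|W\|_{\mathbf A_0}^2-\|Z\|_{\mathbf A_0}^2-2\delta(\mathbf BE_{i+1}^X,E_i^Y),\\
\frac\delta\tau\|E_{i+1}^Y\|_{\mathbf Q_B}^2&=\frac\delta\tau\|E_i^Y\|_{\mathbf Q_B}^2+\delta\tau\|R\|_{\mathbf Q_B}^2+2\delta(\mathbf BE_{i+1}^X,E_i^Y).
\end{aligned}
$$

We add these identities and subtract $\delta\|E_{i+1}^X\|_{\mathbf A_s}^2$ from both sides. It remains to check that $\|R\|_{\mathbf Q_B}\le\|E_{i+1}^X\|_{\mathbf A_s}$ (cf. (3.16) of [5]). This follows from the Schwarz inequality and (2.3):

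$$
\|R\|_{\mathbf Q_B}^2=(E_{i+1}^X,\mathbf B^TR)
\le\|E_{i+1}^X\|_{\mathbf A_s}\|\mathbf B^TR\|_{\mathbf A_s^{-1}}
\le\|E_{i+1}^X\|_{\mathbf A_s}\|R\|_{\mathbf Q_B}.\qquad\square
$$

**Proof (of Theorem 2.1):** Set

$$
\theta=1-\delta/2,\qquad\kappa=\delta\tau(1-\gamma),\qquad\varepsilon=\delta/2-\kappa .
$$

Since $\tau\le1/2$, we have $0\le\varepsilon\le\delta(1-\tau)$. By definition, $\bar\rho$ is the positive root of $\lambda^2-\varepsilon\lambda-\theta=0$. We use this equation in the two equivalent forms

$$
\bar\rho^2-\theta=\varepsilon\bar\rho,\qquad(1-\bar\rho)(\bar\rho+\theta)=\kappa\bar\rho . \tag{3.3}
$$

The second shows that $\bar\rho<1$.

Next,

$$
\|W\|_{\mathbf A_0}^2\le\theta\|E_i^X\|_*^2,\qquad
\|Z\|_{\mathbf A_0}^2=\delta^2\|\mathbf B^TE_i^Y\|_{\mathbf A_0^{-1}}^2\ge\kappa\,\frac\delta\tau\|E_i^Y\|_{\mathbf Q_B}^2 . \tag{3.4}
$$

The first bound is Lemma 3.1 with $\delta\alpha^2\beta\le1/2$. The second follows from (2.3), because $\mathbf A_0\le\mathbf A_s$ implies $\mathbf A_0^{-1}\ge\mathbf A_s^{-1}$.

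Since $Z=W-E_{i+1}^X$, the triangle and Schwarz inequalities give

$$
\frac{\|Z\|_{\mathbf A_0}^2}{\theta+\bar\rho}\le\frac{\|W\|_{\mathbf A_0}^2}{\theta}+\frac{\|E_{i+1}^X\|_{\mathbf A_0}^2}{\bar\rho}.
$$

Multiplying by $\bar\rho^2-\theta=\varepsilon\bar\rho\ge0$, we obtain a bound for the last term of (3.2):

$$
\delta(1-\tau)\|E_{i+1}^X\|_{\mathbf A_s}^2\ge\varepsilon\|E_{i+1}^X\|_{\mathbf A_0}^2
\ge\frac{\bar\rho^2-\theta}{\bar\rho+\theta}\|Z\|_{\mathbf A_0}^2-\frac{\bar\rho^2-\theta}{\theta}\|W\|_{\mathbf A_0}^2 .
$$

Hence (3.2) yields

$$
\mathcal E_{i+1}\le\frac{\bar\rho^2}{\theta}\|W\|_{\mathbf A_0}^2-\frac{\bar\rho(1+\bar\rho)}{\bar\rho+\theta}\|Z\|_{\mathbf A_0}^2+\frac\delta\tau\|E_i^Y\|_{\mathbf Q_B}^2 .
$$

By (3.3), $\bar\rho(1+\bar\rho)/(\bar\rho+\theta)=(1-\bar\rho^2)/\kappa$. Applying (3.4), we conclude that

$$
\mathcal E_{i+1}\le\bar\rho^2\|E_i^X\|_*^2+\bigl(1-(1-\bar\rho^2)\bigr)\frac\delta\tau\|E_i^Y\|_{\mathbf Q_B}^2=\bar\rho^2\mathcal E_i .
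$$

Induction on $i$ gives (2.4). $\square$

We end with two remarks, neither of which is needed for the proof.

**Remark 3.1** Suppose only that $0<\delta<(\alpha^2\beta)^{-1}$ and $0<\tau\le1$. We may then discard the last term of (3.2). Lemma 3.1 and the bound for $Z$ in (3.4) give at once

$$
\mathcal E_{i+1}\le\max\bigl\{1-\delta(1-\delta\alpha^2\beta),\;1-\kappa\bigr\}\,\mathcal E_i .
$$

Thus, under (2.1)–(2.3), the algorithm converges in this larger range as well. This is the nonsymmetric analogue of [1, Theorem 1].

For the parameters of Theorem 2.1 the maximum equals $1-\kappa$, and (3.3) shows that $\bar\rho^2\le1-\kappa<\bar\rho$. The estimate as stated in [5], with $\bar\rho^{\,i}$, therefore follows from (3.2)–(3.4) alone. The rest of the proof serves only to reach $\bar\rho^{\,2i}$.

**Remark 3.2** There is little room to improve the reduction in a single step in this norm. Take $H_1=H_2=\mathbb R$, $\mathbf A=\mathbf A_0=\mathbf Q_B=1$ and $\mathbf B=(1-\gamma)^{1/2}$, so that (2.1)–(2.3) hold. If $E_0^X=0$ and $E_0^Y=1$, then

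$$
\mathcal E_1/\mathcal E_0=(1-\delta)\kappa+(1-\kappa)^2>1-(1+\delta)\kappa,
$$

while Theorem 2.1 bounds this ratio by $\bar\rho^2\le1-\kappa$. The asymptotic rate of convergence may nevertheless be better.
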